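# Generalized Laplacian Embeddings at Logarithmic Degree: An Exact Law in Dimension Four and a Sharp Threshold Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations driven by $d$ periodic phases lie on a torus. Spectral methods read the phases from the leading eigenvectors of $D^{-\alpha}SD^{-\alpha}$, where $S$ is a Gaussian affinity matrix of bandwidth $h$ and $D$ is its degree matrix. We study these eigenvectors at logarithmic degree, $nh^d/\log n\to b$. In dimension four, for all sufficiently large $b$, their squared correlation with the sine–cosine eigenspace converges to
$$Z=\Big(1-\frac{(1-2\alpha)^2}{2\pi^2b}\Big)^{1/4}.$$
The spectral gaps shrink by the same factor, and the eigenvectors share a log-normal amplitude. Thus, unless $\alpha=1/2$, taking a large constant multiple of $\log n$ neighbors never makes the eigenspace consistent. In every dimension $d\ge5$, we prove a sharp transition from localization to consistency at a constant $b_*(d,\alpha)$ given by an entropy variational problem.

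*Keywords:* generalized graph Laplacians; spectral embedding; phase recovery; localization; critical dimension; homogenization.

## 1 Introduction

Data often depend on a few periodic quantities, such as the joint angles of a moving body or the phases of several oscillators. With one phase the data trace a closed curve, and with $d$ phases they fill a torus. The first nonconstant eigenspace of the Laplacian on the torus consists of the sines and cosines of the phases. Spectral seriation estimates it from pairwise affinities.

Wu, Wang and Lv [1] compare three Laplacians built from the generalized affinity $S_\alpha=D^{-\alpha}SD^{-\alpha}$. They analyze one that normalizes $S_\alpha$ a second time. Their shifted Laplacian $L_d(\alpha)$ keeps the eigenvectors of $S_\alpha$, and their experiments on curves find it very sensitive to $\alpha$. This family includes uncentered kernel PCA ($\alpha=0$) and the normalized Laplacian ($\alpha=1/2$).

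A heuristic explains the sensitivity. The row sums of $S_\alpha$ behave like $D^{1-2\alpha}$, so sampling fluctuations act as a random potential. On a region of diameter $\ell h$, the potential has size $|1-2\alpha|(nh^d\ell^d)^{-1/2}$, while the local eigengap is $\ell^{-2}$. The ratio grows with $\ell$ when $d\le3$, so a logarithmic number of neighbors can be expected to suffice only when $d\ge4$. When $d=4$, all scales contribute equally. We ask: *at logarithmic degree, how much of the phase eigenspace does $S_\alpha$ retain, and how does this depend on $\alpha$?*

### 1.1 Our contributions

First, we find the exact answer in dimension four for all sufficiently large $b$. It covers the eigenvalue gaps, the eigenspace error and the distribution of the eigenvector entries.

Second, for every $d\ge5$ and $\alpha\ne1/2$, we determine the exact number of neighbors needed, including the constant.

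Third, we give a method that avoids perturbation series. In this regime the degree fluctuations have order $(\log n)^{-1/2}$ and the eigengap is $n^{-2/d+o(1)}$, so the Davis–Kahan theorem gives no information. We instead control the logarithm of the leading eigenfunction by concentration and a continuity argument.

### 1.2 Related works

Eigenvectors of $D^{-\alpha}SD^{-\alpha}$ are studied in [2, 3] for latent models with conditionally independent edges. Kernel matrices are treated in [4] for a fixed kernel and in [5] by higher-order perturbation expansions. Spectral convergence of ordinary graph Laplacians near the connectivity scale is proved in [6]. Those Laplacians have no random potential.

A spectral transition at logarithmic degree is known for Erdős–Rényi graphs [7]. For one-dimensional band graphs, [8] finds a localization transition with a white-noise Schrödinger limit. Such operators have been constructed for $d\le3$ [9]. In the critical dimension four, the closest works [10, 11] study Gaussian fluctuations of the Green's function of the weakly coupled Anderson model. Our results concern the extreme eigenvalues and eigenvectors. Log-normal limits also occur for marginally relevant polymers [12], and the exponent $1/4$ is that of the four-dimensional weakly self-avoiding walk [13].

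Several ideas in the proofs come from elsewhere. Replacing diagrams by a Poincaré inequality and stationarity follows [14]. The conductivity in Lemma 4 is an instance of the Landau–Lifshitz–Matheron formula [15], and our scale-by-scale correctors are in the spirit of [16]. Removing a common amplitude from eigenvectors is the idea behind SCORE [17].

## 2 Problem setup and spectral embedding

Let $\{t_i\}$ be a Poisson process of intensity $n$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Define
$$S_{ij}=\frac1{n(2\pi h^2)^{d/2}}\sum_{q\in\mathbb Z^d}e^{-\|t_i-t_j+q\|^2/2h^2},\qquad D=\mathrm{diag}(S\mathbf 1),\qquad S_\alpha=D^{-\alpha}SD^{-\alpha}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_\alpha$, with orthonormal eigenvectors $v_1>0,v_2,\dots$. These are the lowest eigenvectors of $L_d(\alpha)=d_{\max}(\alpha)I-S_\alpha$. Let $0=E_1<E_2\le\cdots$ be the eigenvalues of $-\Delta/2$ on $\mathbb T^d$.

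The spectral embedding is $F=(v_2,\dots,v_{2d+1})$. Its target is the matrix $\Psi_n$ with rows
$$\Psi(t_i)=d^{-1/2}(\cos2\pi t_{il},\ \sin2\pi t_{il})_{l\le d}.$$
We write $\Phi_n=\Psi_n(\Psi_n^\top\Psi_n)^{-1/2}$.

**Assumption 1.** The parameter $\alpha\in\mathbb R$ is fixed, $h\to0$, and $nh^d/\log n\to b\in(0,\infty]$.

## 3 Theoretical guarantees

### 3.1 Definitions

**Definition 1.** The embedding has *efficiency* $Z=e^{-\sigma^2}\in(0,1]$ if the following hold in probability for every fixed $k$.

(a) $h^{-2}(\lambda_1-\lambda_k)\to ZE_k$.

(b) $\sum_i\{v_k(i)-v_1(i)f_k(t_i)\}^2\to0$, where the $f_k$ are orthonormal eigenfunctions of $-\Delta/2$ with eigenvalues $E_k$. They may depend on the sample.

(c) The empirical distribution of $(t_i,\sqrt n\,v_1(i))$ converges weakly to the product of the uniform law and the law of $e^{\sigma G-\sigma^2}$, where $G\sim N(0,1)$.

**Definition 2.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and put $\mathfrak h(x)=x\log x-x+1$. For $\rho\ge0$ with $I(\rho)=\int\mathfrak h(\rho)<\infty$, let $\nu=\rho/(\gamma*\rho)^{2\alpha}$. Let $S_\rho$ be the operator on $L^2(\mathbb R^d)$ with kernel $\sqrt{\nu(x)}\gamma(x-y)\sqrt{\nu(y)}$. Define
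$$I_*=\inf\{I(\rho):\|S_\rho\|>1\},\qquad b_*(d,\alpha)=1/I_*.$$

### 3.2 Main results

We first record what efficiency means for estimation.

**Proposition 1 (Eigenspace and angular error).** *If the embedding has efficiency $Z$, then every singular value of $\Phi_n^\top F$ tends to $\sqrt Z$, and*
$$\|FF^\top-\Phi_n\Phi_n^\top\|_2\to\sqrt{1-Z},\qquad \min_{Q\in\mathbb O(2d)}\frac1n\sum_i\Big\|\frac{F_iQ}{\|F_i\|}-\Psi(t_i)\Big\|^2\to0,$$
*all in probability.*

**Theorem 1 (Exact law in dimension four).** *Let $d=4$ and let Assumption 1 hold. There is a finite $b_0(\alpha)$ such that, for every $b\in[b_0,\infty]$, the embedding has efficiency*
$$Z=\Big(1-\frac{(1-2\alpha)^2}{2\pi^2b}\Big)^{1/4}.$$

**Theorem 2 (Sharp threshold above dimension four).** *Let $d\ge5$ and $\alpha\ne1/2$, and let Assumption 1 hold with $b<\infty$. Then $0<b_*<\infty$, and the following hold.*

1. *If $b>b_*$, the embedding has efficiency $1$.*
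2. *If $b<b_*$, there is $c>0$ such that, for every fixed $k$, we have $\mathbb P(\lambda_k\ge1+c)\to1$ and $n^{-1/2}\|v_k\|_1\to0$ in probability. Hence all but $o(1)$ of the squared norm of $v_k$ lies on $o(n)$ points, and $\Phi_n^\top F\to0$.*

The proofs are in Appendices A, B and C, respectively.

*Remark 1.* In Theorem 1 with $\alpha\ne1/2$, the eigenspace is consistent exactly when $b=\infty$. The row-normalized embedding is consistent throughout $b\ge b_0$. The route from eigenspace convergence to angular recovery used in [1] is therefore sufficient but not necessary.

*Remark 2.* The formula arises as follows. Suppose the leading eigenfunction is $e^\phi$ with $\phi(x)\approx N(0,\sigma^2)$. The other eigenvectors then solve a diffusion problem with average mass $e^{2\sigma^2}$ and effective conductivity $e^{\sigma^2}$, which gives $Z=e^{-\sigma^2}$. To find $\sigma^2$, we compare two samples that share a fraction of their points. The covariance of their fields $\phi$ solves the explicit equation (15).

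## 4 Conclusion

At logarithmic degree, omitting the second normalization has a precise cost. Above dimension four it is a sharp threshold. In dimension four it is a loss of correlation with an explicit dependence on $\alpha$.

The results assume noiseless uniform Poisson samples on a flat torus and a Gaussian kernel. They do not cover $d\le3$. The constant $b_0$ is not explicit, and we do not determine the full range of $b$ on which the formula for $Z$ holds.

## References

1. R. Wu, W. Wang, J. Lv. Generalized Laplacian in spectral seriation on manifold data. arXiv:2611.10494.
2. J. Fan, Y. Fan, J. Lv, F. Yang, D. Yu. Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. Preprint, 2025.
3. J. Park, N. Hao. Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.
4. V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
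5. B. Stankewitz, M. Wahl. Higher-order spectral perturbation expansions II. arXiv:2606.16373.
6. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.
7. J. Alt, R. Ducatez, A. Knowles. Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49, 2021.
8. An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.
9. C. Labbé. The continuous Anderson hamiltonian in $d\le3$. arXiv:1809.03718.
10. S. Gabriel, T. Rosati. Fluctuations in the weakly coupled 4D Anderson Hamiltonian. Preprint, 2026.
11. Y. Deng, H. Shen. The four-dimensional Anderson model: a case study for critical SPDEs. Preprint, 2026.
12. F. Caravenna, R. Sun, N. Zygouras. Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27, 2017.
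13. R. Bauerschmidt, D. Brydges, G. Slade. Logarithmic correction for the susceptibility of the 4-dimensional weakly self-avoiding walk. *Comm. Math. Phys.* 337, 2015.
14. P. Linares, F. Otto, M. Tempelmayr, P. Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. *Invent. Math.* 237, 2024.
15. G. Matheron. *Éléments pour une théorie des milieux poreux*. Masson, 1967.
16. G. Chatzigeorgiou, P. Morfe, F. Otto, L. Wang. The Gaussian free-field as a stream function. *Ann. Probab.*, 2025.
17. J. Jin. Fast community detection by SCORE. *Ann. Statist.* 43, 2015.
18. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
19. L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 2000.
20. R. Coifman, C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.* 51, 1974.
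21. B. Muckenhoupt, R. Wheeden. Weighted norm inequalities for fractional integrals. *Trans. Amer. Math. Soc.* 192, 1974.
22. R. Coifman, R. Rochberg, G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.* 103, 1976.

# Appendix

Appendix A contains the reductions common to both theorems. Appendix B treats $d=4$, and Appendix C treats $d\ge5$.

## A Technical preliminaries

### A.1 Notation and Poisson inequalities

Dilate the torus by $L=1/h$. The points $x_i=t_i/h$ form a Poisson process $\mathcal P$ of intensity $N=nh^d$ on $\mathbb T=\mathbb R^d/L\mathbb Z^d$, and $\log L/N\to1/(db)$. Put $\mu=N^{-1}\sum_i\delta_{x_i}$ and $\beta=1-2\alpha$.

Let $p_s$ be the periodized Gaussian density of covariance $sI$. Let $P_s$ be convolution with $p_s$, put $K=P_1$, and let $\mathcal A$ be convolution with $e^{-|x|}$. We write $(f,g)=\int fg$. The symbols $\langle f\rangle$ and $\langle f\rangle_Q$ denote averages over $\mathbb T$ and over a cube $Q$. Inverse Laplacians act on mean-zero functions. Positive constants $c,C$ do not depend on $n$.

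Let $\mathsf D_zX$ be the change of a functional $X(\mathcal P)$ when a point is added at $z$. Norms of $\mathsf DX$ are taken in the variable $z$. Let $\mathcal P^r$ be obtained by keeping each point with probability $r$ and adding an independent Poisson process of intensity $(1-r)N$. For square-integrable functionals with square-integrable $\mathsf D$, we use the following facts from [18, Chapters 18 and 20] and [19].

- **(P1)** $\operatorname{Var}X\le N\,\mathbb E\|\mathsf DX\|_2^2$.
- **(P2)** If $\|\mathsf DX\|_2,\|\mathsf DX\|_\infty\le\varsigma/N$ for every configuration, then $\mathbb P(|X-\mathbb EX|>t)\le2\exp\{-\frac{Nt}{2\varsigma}\log(1+\frac t\varsigma)\}$.
- **(P3)** $\operatorname{Cov}(X,X')=N\int_0^1\mathbb E(\mathsf DX(\mathcal P),\mathsf DX'(\mathcal P^r))\,dr$.

They also hold for marked processes, with integration over the marks.

### A.2 The ground-state transform

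For a bounded function $m$, define the symmetric operator
$$T_mf(x)=\int_{\mathbb R^d}\gamma(y)\,m(x+y/2)f(x+y)\,dy.$$
Let $\mathcal Jv=N^{-1/2}\sum_iv_iD_{ii}^{-\alpha}p_{1/2}(\cdot-x_i)$. Since $D_{ii}=K\mu(x_i)$, the product formula for Gaussian densities gives
$$\mathcal J^*\mathcal J=S_\alpha,\qquad\mathcal J\mathcal J^*=T_{m_\mu},\qquad m_\mu=P_{1/4}[(K\mu)^{-2\alpha}\mu].\tag1$$

For continuous $m>0$, the top eigenvalue $\lambda$ of $T=T_m$ is simple. Its eigenfunction $\psi=e^\phi$ is positive and depends continuously on $m$. Put $w=\psi^2$ and $\mathcal L=\psi(\lambda-T)\psi$. Then
$$\mathcal E(u,u'):=(u',\mathcal Lu)=\frac12\iint\omega\;\mathsf du\;\mathsf du'\,\gamma(y)\,dy\,dx,$$
where
$$\mathsf du(x,y)=u(x+\tfrac y2)-u(x-\tfrac y2),\qquad\omega(x,y)=m(x)\psi(x+\tfrac y2)\psi(x-\tfrac y2).$$

Write $\tilde u=P_{1/4}u$, so that $\nabla\tilde u=\int y\,\mathsf du\,\gamma\,dy$. If $m\ge c$ and $|\phi(x)-\phi(x')|\le C(1+|x-x'|)$, Cauchy–Schwarz gives
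$$\int w|\nabla\tilde u|^2+\int w(u-\tilde u)^2\le C\mathcal E(u,u).\tag2$$

For mean-zero $a$, let $u_a$ solve $\mathcal Lu_a=a$ with $\int wu_a=0$. Let $\bar w=w/\int w$ and
$$a^x=T(x,\cdot)\psi/(\lambda\psi(x))-\bar w.$$
Now replace $m$ by $m+\delta$. Write the new eigenpair as $(\lambda',\psi V)$ with $(\bar w,V)=1$. The eigenvalue equation reads $\mathcal LV=\psi T_\delta(\psi V)-(\lambda'-\lambda)wV$. Consequently,
$$\begin{aligned}\lambda'-\lambda&=(\psi,T_\delta(\psi V))/\textstyle\int w,\\ (a,V)&=(\psi u_a,T_\delta(\psi V))-(\lambda'-\lambda)(wu_a,V-1),\\ \lambda'(V(x)-1)&=\lambda(a^x,V)+T_\delta(\psi V)(x)/\psi(x)-(\lambda'-\lambda).\end{aligned}\tag3$$

### A.3 From homogenization to efficiency

For a smooth $f$, put $f_\ell=f(\cdot/\ell)$. We take $f$ periodic if $\ell=L$, and compactly supported if $\ell=o(L)$.

We say that $\mathcal E$ *homogenizes at scale $\ell$ with conductivity $\bar a$* if each such $f$ has a random approximation $f^*$ with $\ell^{-d}\int|f^*-f_\ell|^4\to0$ and
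$$\Big|\mathcal E(u,f^*)-\frac{\bar a}2\int\nabla\tilde u\cdot\nabla f_\ell\Big|\le o(1)\,\ell^{d/2-1}\mathcal E(u,u)^{1/2}\quad\text{for all }u.\tag4$$
The limits are in probability, and the $o(1)$ does not depend on $u$.

**Proposition 2.** *The embedding has efficiency $e^{-\sigma^2}$ if the following hold for $m=m_\mu$.*

1. *With probability tending to one, $c\le K\mu\le C$, $c\le m\le C$, $|\phi(x)-\phi(x')|\le C(1+|x-x'|)$ and $\langle e^{4d|\phi|}\rangle\le C$.*
2. *In probability, $\lambda\to1$ and $\langle\int|\mathsf d\phi|^2\gamma\,dy\rangle\to0$. Also, the law of $(x/L,\phi(x))$ for uniform $x$ tends to $\mathrm{Unif}\otimes N(0,\sigma^2)$.*
3. *$\mathcal E$ homogenizes at scale $L$ with conductivity $e^{\sigma^2}$.*

*Proof.* Pass to subsequences along which these limits hold almost surely, for a countable dense family of test functions. View all functions on the unit torus. Then $w\rightharpoonup e^{2\sigma^2}$ weakly in $L^{2d}$.

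The numbers $\lambda_1-\lambda_k$ are the min–max values of $\mathcal E(u,u)/\int wu^2$. Apply (4) with $u$ also of the form $f^*$, and integrate by parts. For smooth $f,g$ this gives
$$L^{2-d}\mathcal E(g^*,f^*)\to\tfrac12e^{\sigma^2}\int_{\mathbb T^d}\nabla g\cdot\nabla f.$$
Hence $\limsup L^2(\lambda_1-\lambda_k)\le e^{-\sigma^2}E_k$.

Let $u_k$ be the corresponding eigenfunctions, with $\langle wu_k^2\rangle=\langle w\rangle$. By (2) and Hölder's inequality, $\tilde u_k$ is bounded in $W^{1,p}$ for $\frac1p=\frac12+\frac1{4d}$. It is therefore compact in $L^r$ for $\frac1r=\frac12-\frac1{4d}$, and this norm dominates that of $L^2(w)$. Along a subsequence, $u_k-f_k\to0$ in $L^2(w)$ for orthonormal limits $f_k$.

By (4), $f_k$ is an eigenfunction of $-\frac12e^{-\sigma^2}\Delta$ with eigenvalue $\lim L^2(\lambda_1-\lambda_k)$. Orthonormality gives the matching lower bound, proving (a).

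The vector $v_k$ equals $\lambda_k^{-1/2}\mathcal J^*(\psi u_k)/\|\psi\|_2$. By Schur's test, $\mathcal J^*$ commutes with multiplication by $f_k(\cdot/L)$ up to $O(1/L)$. This proves (b).

Finally,
$$\sqrt n\,v_1(i)=(\lambda\langle w\rangle)^{-1/2}K\mu(x_i)^{-\alpha}P_{1/2}\psi(x_i).$$
Tile $\mathbb T$ by cubes $Q$ of side about one. On all but a vanishing fraction of them, $\mu(Q)/|Q|$ and $K\mu$ are $1+o(1)$. Also, for $x\in Q$,
$$\sup_{x'\in Q}|P_{1/2}\psi(x')/\psi(x)-1|\le C\int\gamma(y)|\psi(x+y)/\psi(x)-1|\,dy,$$
and the right side tends to zero in spatial mean. Since $\mu(Q)\le C$, the exceptional cubes hold $o(n)$ points. This proves (c). ∎

*Proof of Proposition 1.* The second moment of $\sqrt n\,v_1$ is bounded, so first moments converge in (c). With (b), this gives
$$n^{-1/2}\sum_iv_k(i)f(t_i)=\sqrt Z\int f_kf+o(1)$$
for continuous $f$. Thus $\Phi_n^\top F$ is $\sqrt Z$ times an orthogonal matrix, up to $o(1)$. The first two claims follow.

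By (b), there is $Q\in\mathbb O(2d)$ with $\sqrt nF_iQ=\sqrt{2dn}\,v_1(i)\Psi(t_i)+o(1)$ for all but $o(n)$ indices. The limit law in (c) has no atom at zero, which gives the last claim. ∎

## B Proof of Theorem 1

Here $d=4$. We fix a small $\eta$, then a small $\varepsilon$, and finally a large $b_0$. Constants do not depend on $b$.

### B.1 Truncation and deterministic estimates

Let $q$ be a smooth function supported in $[1/2,2]$ that equals $x^{-2\alpha}$ on $[2/3,3/2]$. Let $m$ be $P_{1/4}[q(K\mu)\mu]$, clipped to $[1-\varepsilon,1+\varepsilon]$. Apply Chernoff's bound to all cubes of a small fixed side. For $b\ge b_0$, it shows that $2/3\le K\mu\le3/2$ and $m=m_\mu$ with probability tending to one.

The measure $1_{\{K\mu\le2\}}\mu$ has bounded mass on unit cubes. Hence, for every configuration,
$$|\mathsf D_zm(x)|\le CN^{-1}e^{-|x-z|}.\tag5$$
The law of large numbers gives $m(x)\to1$ and $N\mathsf D_zm(x)-(p_{1/4}-2\alpha p_{5/4})(x-z)\to0$ in probability.

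For every continuous $m$ with $|m-1|\le\varepsilon$, we have
$$|\phi(x)-\phi(x')|\le C\varepsilon^{1/3}(1+|x-x'|).\tag6$$
Indeed, $|\log(K\psi/\psi)|\le3\varepsilon$. Put $j=\lceil\varepsilon^{-2/3}\rceil$ and $f=K^j\psi$, so that $|\log(f/\psi)|\le3j\varepsilon$ and $K^jf\le2f$. Jensen's inequality gives
$$f(x+y)\ge f(x)\exp\{y\cdot\nabla\log f(x)-|y|^2/2j\}.$$
Integrating in $y$ against the Gaussian of variance $j$ yields $|\nabla\log f|\le Cj^{-1/2}$, and (6) follows.

Define the mean oscillation norm
$$\|\vartheta\|_*=\sup_Q\langle|\vartheta-\langle\vartheta\rangle_Q|^2\rangle_Q^{1/2}+\sup_{|x-x'|\le1}|\vartheta(x)-\vartheta(x')|.$$
Then $|\vartheta(x)-\vartheta(x')|\le C\|\vartheta\|_*\log(2+|x-x'|)$. There is $\eta_1>0$ such that $\|\vartheta\|_*\le\eta_1$ implies
$$\begin{gathered}\langle e^{100|\vartheta-\langle\vartheta\rangle_Q|}\rangle_Q\le C,\\ \|e^\vartheta\nabla^2\Delta^{-1}f\|_p\le C\|e^\vartheta f\|_p,\qquad\|e^\vartheta(f-\langle f\rangle)\|_{p^*}\le C\|e^\vartheta\nabla f\|_p,\end{gathered}\tag7$$
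for $12/11\le p\le2$ and $1/p^*=1/p-1/4$. The first bound is the John–Nirenberg inequality. It verifies the Muckenhoupt conditions for the other two [20, 21]. These apply on the torus because $\nabla^2\Delta^{-1}$ is a Calderón–Zygmund operator and $|f-\langle f\rangle|\le C|x|^{-3}*|\nabla f|$. By scaling, the constants do not depend on $L$.

The next lemma is the basic elliptic estimate. Put $g_a=\mathcal A|wu_a|$.

**Lemma 1.** *If $\|\phi\|_*,\|\vartheta\|_*\le\eta$ and $12/11\le p\le2$, then for mean-zero $a$,*
$$\|e^\vartheta g_a\|_{p^*}\le C\big(\|e^\vartheta a\|_p+\|e^\vartheta\nabla\Delta^{-1}a\|_p\big).$$

*Proof.* On functions of $(x,y)$, use the measure $\gamma(y)\,dy\,dx$. Since $\frac12\mathsf d^*\mathsf d=1-K$, the operator $\Pi=\frac12\mathsf d(1-K)^{-1}\mathsf d^*$ fixes every $\mathsf du$.

Write $(1-K)^{-1}=1-\Theta\Delta^{-1}$, where $\Theta$ has the Schwartz symbol $|\xi|^2/(e^{|\xi|^2/2}-1)$. Write also $\mathsf d=\mathsf S\nabla$, where $\mathsf SH(x,y)=\int_{-1/2}^{1/2}y\cdot H(x+ty)\,dt$. For the weights in (7), translations have polynomially growing norms. Hence $\mathsf d$, $\mathsf S$, $\Theta$ and their adjoints are bounded on the weighted $L^p$ spaces, even with an extra factor $1+|y|$. By (7), so is $X\mapsto\Pi((1+|y|)X)$.

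The map $s\mapsto e^{\vartheta+s\phi}\Pi e^{-\vartheta-s\phi}$ is entire, and it is bounded on $L^p$ for $|s|\le\eta_1/(2\eta)$. As in [22], Cauchy's estimate shows that $w\Pi w^{-1}-\Pi$ has weighted norm at most $C\eta$. Moreover, $|\omega/w-1|\le C\eta(1+|y|)$.

Let $u=u_a$ and $X=w\,\mathsf du$. The equation $\mathcal Lu=a$ gives $\Pi(\omega\,\mathsf du)=\mathsf d(1-K)^{-1}a$. Therefore
$$X=\mathsf d(1-K)^{-1}a+(w\Pi w^{-1}-\Pi)X-\Pi\big((\omega/w-1)X\big).$$
For small $\eta$ the last two terms can be absorbed. This bounds $\|e^\vartheta X\|_p$ by the right side of the lemma, and hence also $\|e^\vartheta w\nabla\tilde u\|_p$ and $\|e^\vartheta w(u-\tilde u)\|_p$.

The Sobolev bound in (7) and Young's inequality now prove the lemma with $u-\langle u\rangle$ in place of $u$. Finally, $|\langle u\rangle|\int w\le\int w|u-\langle u\rangle|$. Hölder's inequality handles this constant, because $\|e^\vartheta w\|_{p^*}\|e^{-\vartheta}\|_{(p^*)'}\le C\int w$ by (7). ∎

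We record some consequences. Write $[a]_p=\|a\|_p+\|\nabla\Delta^{-1}a\|_p$, so that
$$\|g_a\|_2\le C[a]_{4/3},\qquad\|g_a\|_4\le C[a]_2.$$
Also $\|g_a\|_\infty\le C\|g_a\|_4\le C\|g_a\|_2$, because $\log g_a$ is 1-Lipschitz.

Call a mean-zero $a$ an *atom* if it is supported in a cube $Q$ of side at least one and $\|a\|_2\le C|Q|^{-1/2}$. We also allow absolutely summable combinations of these. Poincaré's inequality gives $|(a,f)|\le C\|\nabla f\|_4$, so atoms satisfy $[a]_{4/3}\le C$.

For $1\le t\le L^2$, let $a_t=-\frac t2\Delta p_t$. Then $[a_t]_p\le Ct^{2/p-3/2}$. Use Hölder's inequality with $p^*=3/2$ and $p^*=3$, and the identity $p_t-p_{t'}=\int_t^{t'}a_s\,ds/s$. For $t\le t'$ we obtain
$$(g_{a_t},g_{a_{t'}})\le C(t/t')^{1/3},\qquad\|g_{p_t-p_{t'}}\|_2^2\le C\log(t'/t),\qquad\|g_{p_t-p_{t'}}\|_4\le C.\tag8$$
These bounds persist when $\nabla^2\Delta^{-1}$ is applied to the test functions. The first also holds when its two factors come from different configurations. The function $a^x$ is a translate of $p_1-p_{L^2}$ plus two atoms. Thus $\|g_{a^x}\|_2^2\le C\log L$ and $\|g_{a^x}\|_4\le C$.

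We next bound the effect of one point. Normalize $\langle\phi\rangle=0$, and put
$$\kappa(x,z)=N\,T_{\mathsf D_zm}\psi(x)/\psi(x),\qquad\text{so that }|\kappa(x,z)|\le Ce^{-|x-z|}.$$

**Lemma 2.** *Suppose $\|\phi\|_*\le\eta$. Then $\|\mathsf D\phi(x)\|_r\le C/N$ for $4\le r\le\infty$, and $\|\mathsf D\phi(x)\|_2\le C\sqrt{\log L}/N$. For mean-zero $a$ and $r\in\{2,4,\infty\}$,*
$$\Big\|N\mathsf D(a,\phi)-\int wu_a(x)\kappa(x,\cdot)\,dx\Big\|_r\le\frac CN\big(\|g_a\|_{\min(r,4)}+\|a\|_1\big).\tag9$$
*The integral in (9) is bounded by $Cg_a$. The same holds for any perturbation of $m$ obeying (5).*

*Proof.* Let $\bar g_a=g_a+\|wu_a\|_1\bar w$. By (6), (7) and Hölder's inequality, $\|\bar g_a\|_r\le C\|g_a\|_{\min(r,4)}$.

Use (3) with $\delta=\mathsf D_zm$, and put $M=\|V\|_\infty\ge1$. We get $|\lambda'-\lambda|\le CM\bar w(z)/N$ and
$$|V(x)-1|\le CM^2N^{-1}\{\bar g_{a^x}(z)+e^{-|x-z|}+\bar w(z)\}.$$
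Hence $M\le1+CM^2/N$. Replacing $\delta$ by $s\delta$ and using continuity in $s\in[0,1]$ gives $M\le2$. The bounds on $\mathsf D_z\phi=\log V-\langle\log V\rangle$ follow.

Since $\|V-1\|_\infty\le C/N$, (3) also gives $N(a,V)=\int wu_a\kappa+O(\bar g_a(z)/N)$. Replacing $V$ by $\log V$ costs at most $CN\int|a|(V-1)^2$. By Minkowski's inequality, its $L^r(dz)$ norm is at most $C\|a\|_1/N$. ∎

### B.2 The ground state has small mean oscillation

Let $O_Q=\langle|\phi-\langle\phi\rangle_Q|^2\rangle_Q$, and let $Q(x,j)$ be the cube of center $x$ and side $j$. Define the translation-invariant soft maximum
$$Y=\frac1N\log\sum_{j=1}^{\lceil L\rceil+2}\int_{\mathbb T}e^{NO_{Q(x,j)}}\,dx.$$
If $Q\subset Q'$, then $|Q|O_Q\le|Q'|O_{Q'}$. With (6), this gives $\|\phi\|_*\le C(\sqrt Y+\varepsilon^{1/3})$. Fix $y_0$ and $\varepsilon$ so that $Y\le5y_0$ implies $\|\phi\|_*\le\eta$.

**Proposition 3.** *If $b\ge b_0$, then $\mathbb P(Y>2y_0)\le2e^{-cN}$ for all large $n$.*

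*Proof.* Suppose $Y\le5y_0$. Then $a=1_Q(\phi-\langle\phi\rangle_Q)/|Q|$ is an atom, and
$$\mathsf D_zO_Q=2(a,\mathsf D_z\phi)+O(\langle(\mathsf D_z\phi)^2\rangle_Q).$$
By Lemma 2, the $L^2$ and $L^\infty$ norms of $\mathsf DO_Q$ are at most $C/N$. The same holds for $\mathsf DY$, because $|\mathsf D_zY|$ is at most $C$ times a weighted average of the $|\mathsf D_zO_Q|$, with weights independent of $z$.

If $Y>5y_0$, adding a point leaves $Y>4y_0$. This follows by applying Lemma 2 to the removal of that point. Hence $Y'=\min(Y,4y_0)$ satisfies (P2) with $\varsigma=C$.

Replace $m$ by $1+\theta(m-1)$, where $0\le\theta\le1$. All the estimates are uniform in $\theta$. We show that
$$\mathbb EY'\le y_0\quad\Longrightarrow\quad\mathbb EY'\le y_0/2.\tag{10}$$
The hypothesis and (P2) give $\mathbb P(Y>2y_0)\le2e^{-cN}$.

Let $\chi\in[0,1]$ be a Lipschitz function of $Y$ that equals $1$ for $Y\le3y_0$ and $0$ for $Y\ge4y_0$. Put $\varphi=\chi\phi$. By stationarity, $\mathbb E\varphi(0)=0$. The factor $\mathsf D\chi$ vanishes unless $2y_0<Y\le5y_0$, and there $\|\phi\|_\infty\le C\log L$. Thus (P1) and Lemma 2 give
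$$\mathbb E\chi^2O_Q\le\mathbb E\varphi(0)^2\le C\log L/N+o(1).$$

Each $\chi^2O_Q$ satisfies (P2) with $\varsigma=C$. Take a union bound over the $O(L^5)$ cubes with integer corners, which control all the $Q(x,j)$. For large $b_0$, we obtain $Y\le y_0/4$ with probability $1-o(1)$. This proves (10).

The quantity $\mathbb EY'$ is continuous in $\theta$, and it is at most $C\log L/N$ at $\theta=0$. Hence it is at most $y_0/2$ at $\theta=1$, and (P2) concludes. ∎

From now on we use $\varphi=\chi\phi$. On the event $\{Y\le2y_0\}$, we have $\varphi=\phi$ and $\mathsf D\varphi=\mathsf D\phi$. Off this event, the variables and gradients used below are bounded by powers of $N$, so their contributions to (P1) and (P3) vanish. By (7) and stationarity, $\mathbb Ee^{100|\varphi(0)|}\le C$. Together with Jensen's inequality, this supplies the uniform integrability needed below.

We have two identities for $\lambda$:
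$$\lambda=\frac{(\psi,T1)}{(\psi,1)},\qquad\lambda=\Big\langle\frac{T\psi}\psi\Big\rangle=\Big\langle m\int\cosh(\mathsf d\phi)\,\gamma\,dy\Big\rangle.$$
The first, with (7) and $m\to1$, gives $\lambda\to1$. The second then gives $\langle\int|\mathsf d\phi|^2\gamma\,dy\rangle\to0$. By stationarity and (6),
$$\omega/w\to1,\qquad\varphi-P_1\varphi\to0,\qquad\kappa(x,z)\to\kappa_0(x-z)\tag{11}$$
in probability (in $\gamma$-measure in $y$ for the first limit). Here $\kappa_0$ is deterministic and $\int\kappa_0=\beta$.

### B.3 Self-averaging and effective conductivity

Put $\varphi_t=\varphi-P_t\varphi$ and $\sigma_t^2=\mathbb E\varphi_t(0)^2$. By (P1), (8) and (9), $(a,\varphi)\to0$ in $L^2$ for deterministic atoms $a$, and
$$\mathbb E|(P_t-P_{t'})\varphi(0)|^2\le CN^{-1}\log(t'/t)+o(1).\tag{12}$$

The next lemma says that fine scales average out.

**Lemma 3.** *Let $X$ be a finite list of fields $\Theta\varphi$, each evaluated on $\mathcal P$ or $\mathcal P^r$. Here $\Theta$ is $1-P_t$ or an entry of $\nabla^2\Delta^{-1}(P_t-P_{t'})$, with $1\le t\le t'\le\ell^2\le L^2$. If $H$ has bounded first and second derivatives and $Q$ has side between $c\ell$ and $L$, then $\operatorname{Var}\langle H(X)\rangle_Q\to0$.*

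*Proof.* The linear part of $\mathsf D_z\langle H(X)\rangle_Q$ is a sum of terms $(a,\mathsf D_z\varphi)$ with $a=\Theta(1_Q\partial H(X))/|Q|$. The operator $\nabla\Delta^{-1}\Theta$ has norm at most $C\ell$ on $L^{4/3}$. Thus $[a]_{4/3}\le C\ell|Q|^{-1/4}\le C$. Also $\|a\|_1\le C\log L$. By Lemma 2, this part has $L^2(dz)$ norm $O(1/N)$.

The remainder has norm $O(N^{-2})$, since $\|\mathsf DX(x)\|_4\le C/N$ by (8) and Lemma 2. Apply (P1) to the marked process that generates $(\mathcal P,\mathcal P^r)$. ∎

We can now compute the conductivity at every scale.

**Lemma 4.** *Let $\ell\to\infty$, with $\ell=L$ or $\ell=o(L)$. Put $t=\ell^2$ and normalize $\psi=\exp\{\phi-P_t\phi(0)\}$. Then $\mathcal E$ homogenizes at scale $\ell$ with conductivity $\bar a=e^{\sigma_t^2}$.*

*Proof.* **Step 1: separated scales.** Fix an integer $j$. For $1\le i\le j$, put
$$r_i=\ell^{(i-1)/j}\log\ell,\qquad R_i=\ell^{i/j}/\log\ell,$$
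$$\phi_i=(P_{r_i^2}-P_{R_i^2})\varphi,\qquad\xi_i=-2\nabla\Delta^{-1}\phi_i,\qquad M_i=\nabla\xi_i.$$
The matrix $M_i$ is symmetric with trace $-2\phi_i$. By (11) and (12), $\varphi_t-\sum_i\phi_i\to0$ in $L^2$.

Multiplier bounds and stationarity give $\xi_i=O(R_i)$ and $\nabla^kM_i=O(r_i^{-k})$, for $k\ge0$, in every $L^p(\mathbb P)$. As in (12), $\mathbb E|M_i|^2\le C/j+o(1)$. Applying (P1) to the squared entries gives $\mathbb E|M_i|^4\le C/j^2+o(1)$. By Plancherel's identity, $\mathbb E|M_i|^2=4s_i$, where $s_i=\mathbb E\phi_i^2$.

The matrices $M_1(0),\dots,M_j(0)$ are asymptotically independent. To see this, average a product of test functions of $M_i,\dots,M_j$ over a cube of side $R_i$. The later fields are nearly constant on the cube, and the average of the first factor is nearly deterministic by Lemma 3. In particular, $\sum_is_i=\sigma_t^2+o(1)$.

**Step 2: a gradient and a flux.** Put $A_i=I+M_i$ and $B_i=A_i+2\phi_iI$. In dimension four,
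$$\begin{aligned}\tfrac14\operatorname{tr}A_i^2&=1-\phi_i+\tfrac14|M_i|^2,\\ \tfrac14\operatorname{tr}B_i^2&=1+3\phi_i+2\phi_i^2+\tfrac14|M_i|^2,\\ \tfrac14\operatorname{tr}A_iB_i&=1+\phi_i-\phi_i^2+\tfrac14|M_i|^2.\end{aligned}$$
The law of $M_i$ is invariant under the symmetries of the cube, so the following expectations are scalar matrices. Taylor expansion gives, up to $O(j^{-3/2})+o(1)$,
$$\mathbb Ee^{2\phi_i}A_i^2=(1+s_i)I,\qquad\mathbb Ee^{-2\phi_i}B_i^2=(1-s_i)I,\qquad\mathbb EA_iB_i=I.$$

Let $A=A_1\cdots A_j$ and $B=B_1\cdots B_j$. For a coordinate vector $\mathbf e$, independence and uniform integrability give
$$\mathbb E|e^{\varphi_t}A\mathbf e-\bar ae^{-\varphi_t}B\mathbf e|^2=\bar a-2\bar a+\bar a+O(j^{-1/2})+o(1)=O(j^{-1/2})+o(1).\tag{13}$$

With $y_i=B_{i+1}\cdots B_j\mathbf e$, define
$$\zeta^{\mathbf e}=\sum_i\xi_i\cdot A_{i+1}\cdots A_j\mathbf e,\qquad\Sigma^{\mathbf e}=\sum_i(\xi_i\otimes y_i-y_i\otimes\xi_i).$$
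Both are $o(\ell)$ in every $L^p(\mathbb P)$. Since $R_i/r_{i+1}\to0$, telescoping gives
$$\mathbf e+\nabla\zeta^{\mathbf e}=A\mathbf e+o(1),\qquad\mathbf e+\operatorname{div}\Sigma^{\mathbf e}=B\mathbf e+o(1).$$

**Step 3: the test function.** Take $f^*=f_\ell+\sum_{\mathbf e}\zeta^{\mathbf e}\partial_{\mathbf e}f_\ell$. Then $\nabla f^*=A\nabla f_\ell+o(1/\ell)$ and $\nabla^2f^*=o(1/\ell)$. On the support of $f_\ell$ and the event $\{Y\le2y_0\}$, the ratio $w/e^{2\varphi_t}$ is bounded. It tends to one in probability, because $p_t(x-\cdot)-p_t$ is an atom.

By (11), Taylor's formula and Cauchy–Schwarz,
$$\mathcal E(u,f^*)=\tfrac12\int w\,\nabla\tilde u\cdot A\nabla f_\ell+o(1)\,\ell\,\mathcal E(u,u)^{1/2}.$$
By (2) and (13), replacing $wA$ by $\bar aB$ costs $O_{\mathbb P}(j^{-1/4})\,\ell\,\mathcal E(u,u)^{1/2}$. Finally,
$$B\nabla f_\ell=\nabla f_\ell+\operatorname{div}\sum_{\mathbf e}\Sigma^{\mathbf e}\partial_{\mathbf e}f_\ell+o(1/\ell).$$
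The divergence of an antisymmetric field is orthogonal to gradients. Letting $j\to\infty$ slowly proves (4). ∎

This identifies the response of $\phi$ to one point. Let $X_t(z)=\int wu_{a_t}(x)\kappa(x,z)\,dx$ on $\{Y\le2y_0\}$, and let $X_t=0$ otherwise. It does not depend on the normalization of $\psi$.

**Lemma 5.** *If $t\to\infty$ and $t=o(L^2)$, then $\mathbb E\|X_t-\beta\,tp_t\,e^{2\varphi_t-\sigma_t^2}\|_2^2\to0$.*

*Proof.* Normalize $\psi$ as in Lemma 4. Put $u=u_{a_t}$, $U(x)=t\tilde u(\ell x)$ and $g(x)=tg_{a_t}(\ell x)$. Apply Lemma 1 with $\vartheta=0$ and with $\vartheta=c\log(1+|x|/\ell)$. This gives
$$\|g\|_4+\|(1+|x|)^cg\|_2\le C.\tag{14}$$
Both $|w(\ell x)U(x)|$ and $|tX_t(\ell x)|$ are at most $Cg(x)$.

We have $|a_t|\le Ct^{-2}e^{-|x|/\ell}$. Thus (7) gives $\mathcal E(u,u)=(a_t/w,wu)\le C/t$. By (2), $\int w(\ell x)|\nabla U|^2\le C$.

As in Proposition 2, pass to subsequences along which $\bar a$ converges and $U\to U_\infty$ locally in $L^2$. By Lemma 4,
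$$-\tfrac12\bar a\,\Delta U_\infty=-\tfrac12\Delta\gamma\quad\text{on }\mathbb R^4.$$
By Lemma 3, $w(\ell\cdot)$ converges weakly to the constant $\lim\mathbb Ee^{2\varphi_t(0)}\ge1$. Thus (14) implies $U_\infty\in L^2(\mathbb R^4)$, which forces $U_\infty=\gamma/\bar a$.

By (2) and (11), $tX_t(\ell x)-\beta\gamma(x)e^{2\varphi_t(\ell x)}/\bar a$ tends to zero locally in $L^1$, in probability. The bounds (14) and the exponential moments upgrade this to the stated convergence. ∎

### B.4 The limiting variance

For $0\le s\le1$, let
$$G_s=(P_1-P_{L^{2s}})\varphi(0)=\int_1^{L^{2s}}(a_t,\varphi)\,\frac{dt}t.$$
A superscript $r$ denotes evaluation on $\mathcal P^r$. Put
$$\Gamma(s,r)=N(\mathsf DG_s,\mathsf DG_s^r),\qquad C_n(s,r)=\mathbb EG_sG_s^r,\qquad\tau=\frac{\beta^2}{8\pi^2b}.$$

**Step 1: $\Gamma$ is asymptotically deterministic.** By (9),
$$\Gamma(s,r)=\frac1N\iint_{[1,L^{2s}]^2}(X_t,X_{t'}^r)\,\frac{dt\,dt'}{tt'}+o(1)\quad\text{in }L^1(\mathbb P).$$
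Fix $t'/t$, and let $t\to\infty$ with $t=o(L^2)$. Lemmas 3 and 5, with (12), give
$$(X_t,X^r_{t'})=\frac{\beta^2tt'}{4\pi^2(t+t')^2}W(t,r)+o(1),\qquad W(t,r)=e^{-2\sigma_t^2}\,\mathbb Ee^{2\varphi_t(0)+2\varphi^r_t(0)}.$$
The first bound in (8) permits dominated convergence in the variables $\log t/\log L^2$ and $\log(t'/t)$. Since $\int_0^\infty t(t+t')^{-2}dt'=1$, we obtain
$$\Gamma(s,r)=\tau\int_0^sW(L^{2s'},r)\,ds'+o(1)\quad\text{in }L^1(\mathbb P).$$

**Step 2: $(G_s,G_s^r)$ is asymptotically Gaussian.** We use the Malliavin–Stein argument. Generate $(\mathcal P,\mathcal P^r)$ from one marked process, whose marks record whether a point lies in the first sample, the second, or both.

Let $G$ be a linear combination of $G_s$ and $G_s^r$. Apply (P3) to $e^{\mathrm i\theta G}$ and $G$. Replacing $\mathsf De^{\mathrm i\theta G}$ by $\mathrm i\theta e^{\mathrm i\theta G}\mathsf DG$ costs $O(\log L/N^2)+o(1)$, by Lemma 2. At resampling parameter $r'$, the remaining inner product is a linear combination of variables distributed as $\Gamma(s,r')$ or $\Gamma(s,rr')$.

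Step 1 therefore gives
$$\mathbb EGe^{\mathrm i\theta G}=\mathrm i\theta\operatorname{Var}(G)\,\mathbb Ee^{\mathrm i\theta G}+o(1).$$
Hence every subsequential limit of $G$ is centered Gaussian.

**Step 3: the covariance equation.** Step 2 and uniform integrability give
$$W(L^{2s},r)=\exp\{2C_n(s,1)+4C_n(s,r)\}+o(1).$$
By (P3), $C_n(s,r)=\int_0^r\mathbb E\Gamma(s,r')\,dr'$. Thus $C_n$ satisfies, up to a pointwise $o(1)$,
$$C(s,r)=\tau\int_0^s\!\!\int_0^r\exp\{2C(s',1)+4C(s',r')\}\,dr'\,ds'.\tag{15}$$
Direct differentiation shows that (15) is solved by
$$C(s,r)=-\tfrac12\log\big\{1-r\big(1-\sqrt{1-4\tau s}\big)\big\}.$$
For large $b_0$, both $|C_n|$ and $|C|$ are at most one by (12), and (15) is a contraction on such functions. Taking upper limits of $|C_n-C|$ in (15) shows that $C_n\to C$.

By (11) and the bound for atoms, $\varphi(0)-G_1\to0$. Hence $\varphi(0)$ converges in law to $N(0,\sigma^2)$, where
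$$\sigma^2=C(1,1)=-\tfrac14\log(1-4\tau).$$
Lemma 3 with $\ell=L$ gives the spatial law required in Proposition 2, and Lemma 4 gives homogenization. The other hypotheses were verified in Sections B.1 and B.2. The efficiency is therefore $e^{-\sigma^2}=(1-4\tau)^{1/4}$, which is Theorem 1. ∎

## C Proof of Theorem 2

Here $d\ge5$, $\beta\ne0$ and $b<\infty$. Constants may depend on $b$.

### C.1 The variational problem

On $\mathbb R^d$, write $T_\rho=T_{m_\rho}$. As in (1), $\|T_\rho\|=\|S_\rho\|$. If $I(\rho)$ is bounded, then $K\rho$ and $m_\rho$ are bounded above and below. Also $\rho-1=f_1+f_2$ with $\|f_1\|_2^2+\|f_2\|_1\le CI(\rho)$. It follows that
$$\|m_\rho-1\|_2+\|m_\rho-1\|_\infty\le C\sqrt{I(\rho)}.$$

Split $f=Kf+(1-K)f$ and apply Sobolev's inequality to $Kf$. Since $d/2\ge2$,
$$|(f,(T_\rho-K)f)|\le\int f^2P_{1/4}|m_\rho-1|\le C\sqrt{I(\rho)}\,(f,(1-K)f).$$
Thus $I_*>0$. To see that $I_*<\infty$, take $\rho=\rho_0$ on a large ball and $\rho=1$ outside it, where $\rho_0^\beta>1$.

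Let $\mathcal G=\sum_{i\ge0}K^i$. The kernel of $\mathcal G-1$ is at most $C(1+|x|)^{2-d}$, which is square integrable. The next lemma bounds the local profiles that can occur above the threshold.

**Lemma 6.** *Let $I_1<I_*$. There is $\Lambda_0$ such that, if $I(\rho)\le I_1$ and $s\in[1/2,3/2]$, every bounded nonnegative solution of*
$$\psi=s+\mathcal G(T_\rho-K)\psi\tag{16}$$
*satisfies $\|\log\psi\|_\infty\le\Lambda_0$.*

*Proof.* Consider all solutions with $s\ge0$. Each satisfies $T_\rho\psi=\psi$. Hence it is positive or identically zero, and $|\nabla\psi|\le C\|\psi\|_\infty$.

Solutions with bounded $s$ and $\|\psi\|_\infty$ form a sequentially compact set. Indeed, along a subsequence $\rho$ converges locally weakly, with the entropy bound preserved. Then $m_\rho$ and $\psi$ converge locally uniformly. The function $(T_\rho-K)\psi$ converges pointwise and weakly in $L^2$, so (16) passes to the limit.

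Clearly $\psi=0$ implies $s=0$. Conversely, suppose $s=0$ and $\psi\ne0$. If $\psi\in L^q$ with $2<q\le\infty$, the Hölder and Hardy–Littlewood–Sobolev inequalities increase $1/q$ by $1/2-2/d>0$. After finitely many steps, $\psi\in L^2$.

Put $\rho_t=\rho(1+t1_Q)$. As the cube $Q$ grows to $\mathbb R^d$,
$$\frac d{dt}\Big|_{t=0}(\psi,T_{\rho_t}\psi)=\int(P_{1/2}\psi)^2\nu\Big(1_Q-2\alpha\frac{K(1_Q\rho)}{K\rho}\Big)\to\beta\|\psi\|_2^2\ne0.$$
Some $\rho_t$ therefore has $\|T_{\rho_t}\|>1$ and $I(\rho_t)<I_*$, a contradiction.

Suppose now that $\|\psi\|_\infty/s$ is unbounded. Normalize $\|\psi\|_\infty=1$ and translate a near-maximum to the origin. A limit has $s=0$ and $\psi\ne0$, which is impossible. If instead $\inf\psi/s\to0$, normalize $s=1$ and translate a near-minimum to the origin. A limit has $\psi(0)=0$, hence $\psi=0$, which is again impossible. ∎

### C.2 Consistency for $b>b_*$

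**Step 1: truncation.** Fix $1/b<I_0<I_1<I_*$ and put $\delta=1/(10d)$. Divide $\mathbb T$ into blocks $B$ of side $R\asymp N^{\delta^2}$, and divide these into cells of side $\epsilon\asymp N^{-\delta}$. Let $j=\lceil N^{\delta^3}\rceil$. A bar over a measure denotes its histogram density on the cells.

Let $B^+$ be the union of $B$ and its neighbors, and put $I_B=\int_{B^+}\mathfrak h(\bar\mu)$. Take a Lipschitz $\chi$ with values in $[0,1]$ that equals $1$ on $[0,I_0]$ and $0$ on $[I_1,\infty)$. For $0\le\theta\le1$, define
$$\mu_\theta=dx+\theta\sum_B\chi(I_B)1_B(\mu-dx),\qquad m=m_{\mu_\theta}.$$

A Poisson variable $X$ of mean $M$ satisfies $\mathbb P(M\mathfrak h(X/M)\ge t)\le2e^{-t}$. Each $B^+$ contains $o(N)$ cells. Exponential Markov therefore gives $\mathbb P(I_B>I_0)\le n^{-bI_0+o(1)}$. Hence all factors $\chi(I_B)$ equal one with probability tending to one.

Call a nonnegative measure *admissible* if its histogram has entropy at most $I_1$ on every cube of side $R$. Admissible measures form a convex set, on which $K\mu$ and $m_\mu$ are bounded above and below. Every $\mu_\theta$ is admissible. Indeed, a cube of side $R$ meets only mutually neighboring blocks, and shrinking toward $1$ decreases $\mathfrak h$.

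Differentiating (1) along a segment gives, for admissible $\mu'$ and $\mu''$,
$$|m_{\mu'}-m_{\mu''}|\le C\mathcal A\big(|\bar\mu'-\bar\mu''|+\epsilon\,\overline{|\mu'-\mu''|}\big).\tag{17}$$
Since $\epsilon R^{d/2}\to0$, it follows that $\|m-1\|_{L^2(B)}\le C$ for every block.

The increment $\mathsf D_z\chi(I_B)$ vanishes unless $z\in B^+$ and $I_B\le I_1+1$. In that case, $N\mathsf D_zI_B$ is the average of $\log$ over $[\bar\mu(z),\bar\mu(z)+(N\epsilon^d)^{-1}]$. Its square is at most
$$C(\log N)^2\min\{1,\ \mathfrak h(\bar\mu(z))+(N\epsilon^d)^{-2}\}.$$
Hence $\iota_B=N|\mathsf D\chi(I_B)|$ has $L^2$ and $L^\infty$ norms at most $C\log N$.

By (17), $N|\mathsf D_zm(x)|\le\kappa(x,z)$, where now
$$\kappa(x,z)=Ce^{-|x-z|}+C\sum_B\iota_B(z)W_B(x),\qquad W_B=\mathcal A\big[1_B\{|\bar\mu-1|+\epsilon(\bar\mu+1)\}\big].$$
For the contributing blocks, $|(W_B,f)|\le C\|\mathcal A|f|\|_{L^2(B)}$. Therefore
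$$\|\kappa\|_{L^2\to L^2}+\sup_z\|\kappa(\cdot,z)\|_2+\sup\kappa\le C\log N.\tag{18}$$

**Step 2: a gap in the possible sizes of $\phi$.** Normalize $\langle\psi\rangle=1$ and put $X=K^j\psi-1$. We claim that, for large $n$ and every admissible measure,
$$\|\phi\|_\infty\le\Lambda_0+3\ \text{ and }\ \|X\|_\infty\le\tfrac12\quad\Longrightarrow\quad\|\phi\|_\infty\le\Lambda_0+1.\tag{19}$$
Since $\lambda=\langle\psi T1\rangle$, we have $|\lambda-1|\le CR^{-d/2}=o(1/j)$. Iterating the eigenvalue equation gives
$$\psi=K^j\psi+\sum_{i<j}K^i(T-K)\psi+o(1),\qquad|\nabla K^j\psi|\le Cj^{-1/2}.\tag{20}$$
Center at arbitrary points and pass to local limits, as in Lemma 6. The tails of the sum are controlled by the $L^2$ bounds on blocks, since $j\le R$. Each limit solves (16) with $I(\rho)\le I_1$ and $s\in[1/2,3/2]$. Lemma 6 proves (19).

**Step 3: the effect of one point.** Suppose $\|\phi\|_\infty\le\Lambda_0+3$. Splitting Fourier modes at frequency $1/r$ gives Nash's inequality
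$$\|f\|_2^2\le C\{r^2\mathcal E(f,f)+r^{-d}\|f\|_1^2\},\qquad r\ge1,\quad\int wf=0.$$
Let $a$ have mean zero, with $\|a\|_1+\|a\|_2\le C$. Put $f_t=e^{-tw^{-1}\mathcal L}(a/w)$. This Markov semigroup contracts $L^1(w)$, and $\frac d{dt}\int wf_t^2=-2\mathcal E(f_t,f_t)$. Hence $\|f_t\|_2\le C\min(\|a\|_2,t^{-d/4})$. Integrating in $t$ gives
$$\|u_a\|_2\le C\|a\|_2^{1-4/d}.$$

By (3), with $M=\|V\|_\infty$,
$$|(a,V)|\le CM^2N^{-1}\int\kappa(x,z)\{P_{1/4}|u_a|(x)+\langle|u_a|\rangle\}\,dx.$$
Take $a=a^x$ and use (18), (3) and the continuity argument of Lemma 2. This gives $\|V-1\|_\infty\le C\log N/N$.

Next take $a=\psi\{p_j(x-\cdot)-L^{-d}K^j\psi(x)\}$. Then $\mathsf D_zX(x)=(a,V)/\langle\psi V\rangle$ and $\|a\|_2\le Cj^{-d/4}$. Thus
$$\|\mathsf DX(x)\|_2,\ \|\mathsf DX(x)\|_\infty\le\varsigma/N,\qquad\varsigma=Cj^{1-d/4}\log N\to0.\tag{21}$$

**Step 4: continuity in $\theta$.** Let $q=N/\sqrt\varsigma$ and
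$$Y=q^{-1}\log\int2\cosh(qX).$$
When $\|\phi\|_\infty\le\Lambda_0+3$, we have $Y=\|X\|_\infty+o(1)$. Define $Y'=\min(Y,1/4)$ if $\|\phi\|_\infty\le\Lambda_0+2$, and $Y'=1/4$ otherwise.

By (19), $Y'<1/4$ forces $\|\phi\|_\infty\le\Lambda_0+1$. Hence $Y'$ is continuous in $\theta$. Moreover, if $Y'<1/4$ before or after a point is added, both configurations have $\|\phi\|_\infty\le\Lambda_0+2$. As in Proposition 3, (21) then shows that $Y'$ satisfies (P2) with constant $C\varsigma$.

Suppose $\mathbb EY'\le1/16$. Then $Y'\le1/8$ with probability $1-o(1)$. Let $\chi'$ be a Lipschitz cutoff of $Y'$ that equals $1$ below $1/8$ and $0$ at $1/4$. Each $\chi'X(x)$ satisfies (P2) with constant $C\varsigma$.

Its mean is $o(1)$, uniformly in $x$. Indeed, with probability $1-o(1)$ it equals $X(x)1\{\|\phi\|_\infty\le\Lambda_0+3\}$ computed from the untruncated measure $dx+\theta(\mu-dx)$. That variable is bounded, and it has mean zero by stationarity and $\langle X\rangle=0$.

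Since $\varsigma\to0$, (P2) permits a union bound over a unit grid. With (20), it gives $\|X\|_\infty\to0$ in probability and $\mathbb EY'=o(1)$, uniformly in $\theta$. At $\theta=0$ we have $Y'=o(1)$. By continuity, these conclusions hold at $\theta=1$.

Thus $\phi$ is bounded with probability tending to one. By (20), $\langle(\psi-1)^2\rangle\le Cj^2R^{-d}+o(1)\to0$. The coefficient $\omega$ is therefore bounded above and below and tends to $1$ in mean. Cauchy–Schwarz gives (4) with $f^*=f_L$ and $\bar a=1$. Proposition 2 with $\sigma=0$ proves part 1.

### C.3 Localization for $b<b_*$

Apply Chernoff's bound on cubes of a large fixed side. With probability tending to one, $c\le K\mu\le C$. On this event $m_\mu$ is bounded, so $\langle(m_\mu-1)^2\rangle\to0$ in probability.

Choose $\rho$ with $I(\rho)<1/b$, and a compactly supported unit vector $f$ with $(f,T_\rho f)>1+3c_0$ for some $c_0>0$. Among measures with $c\le K\mu\le C$, the quantity $(f,T_{m_\mu}f)$ is continuous under vague convergence. It therefore exceeds $1+2c_0$ whenever $\mu$ approximately matches $\rho$ on a suitable fixed finite grid of cells.

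By Stirling's formula and Jensen's inequality, such a match has probability at least
$$e^{-N(I(\rho)+o(1))}=n^{-bI(\rho)+o(1)}.$$
There are $n^{1-o(1)}$ translates of the grid at mutual distance at least $\log n$, and their contents are independent. Hence at least $k$ of them match with probability tending to one. The cross terms between the translates of $f$ vanish, so the min–max principle gives $\lambda_k\ge1+c_0$.

Let $g=\lambda_k^{-1/2}\mathcal Jv_k$, a unit eigenfunction of $T$. Then $g=(\lambda_k-K)^{-1}(T-K)g$. Since $K$ contracts $L^1$,
$$\|g\|_1\le c_0^{-1}\|(T-K)g\|_1\le c_0^{-1}\|m_\mu-1\|_2=o(L^{d/2}).$$
Finally, $\|v_k\|_1\le C\sqrt N\|g\|_1=o(\sqrt n)$.

For a sequence $M_n\to\infty$ growing slowly enough, the entries smaller than $M_n/\sqrt n$ in absolute value carry vanishing squared norm. At most $n/M_n^2$ entries are larger. The entries of $\Phi_n$ are $O(n^{-1/2})$, so $\Phi_n^\top F\to0$. This proves part 2. ∎
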